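# Which interactions can stochastically ordered multiple regression learn?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Stochastically ordered regression on several exposures can be based on Gaussian mixtures whose component means are sums of increasing ridge functions. Such sums are not dense among monotone functions, so it is unclear whether even a linear model with interactions can be recovered. This article determines which polynomials on the unit cube are uniform limits of these sums. The synergistic and antagonistic coefficients of a quadratic form two explicit matrices. The quadratic is monotone if and only if both are nonnegative, and it is such a limit if and only if both are completely positive. Thus $\beta_1x_1+\beta_2x_2+\gamma x_1x_2$, with nonnegative coefficients, qualifies exactly when $\gamma^2\le\beta_1\beta_2$, and the question is NP-hard when the number of exposures is unrestricted. A polynomial of any degree qualifies if and only if a linear perturbation of size $O(N^{-2})$ makes it an exact sum of increasing ridge polynomials of degree at most $N$. A bivariate cubic shows that this rate is sharp. For Gaussian errors, a design covering a tube around the diagonal and a sufficiently rich prior, these criteria are necessary and sufficient for weak posterior consistency.

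*Keywords*: Completely positive matrix; Density regression; Interaction; Posterior consistency; Ridge function; Stochastic order.

## 1. INTRODUCTION

Studies of several adverse exposures often ask whether the joint effect exceeds the sum of the separate effects. The usual tool is a regression with product terms. When no exposure can be beneficial, a nonparametric alternative is the model of Bornkamp *and others* (2010). It uses a mixture of normal densities whose means are positive linear combinations of monotonic ridge (plcmr) functions, a class chosen in part because it allows interactions. One would hope that this model contains the ordinary monotone interaction models, at least in the limit.

The approximation result of Bornkamp *and others* (2010, Lemma 2.1) does not settle the matter. It allows arbitrary monotone means, whereas the prior uses only plcmr means. Plcmr functions are monotone neural networks with one hidden layer, and counterexamples of Daniels and Velikova (2010) and Mikulincer and Reichman (2022) show that these are not dense among monotone functions. Pinelis (2026) proves the analogous fact for convex functions. The plcmr cone generates the stochastic ordering of all nonnegative linear combinations (Muliere and Scarsini, 1989), and completely positive matrices occur in related comparisons of normal vectors (Arlotto and Scarsini, 2009).

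These results do not decide whether a given surface can be approximated. The difficulty is that an approximating sequence may use any number of directions and arbitrarily rough profiles, whose nonpolynomial parts cancel. We give a necessary and sufficient criterion for polynomials of every degree and in every dimension, and put it in closed form for quadratics. To our knowledge, no such criterion was previously available.

Section 2 states the results, Section 3 applies them to standard models for joint exposure, and Section 4 concludes. The proofs are in Sections A–D of the supplementary material, which follows Section 4.

## 2. METHODOLOGY

### 2.1 *Ridge mixtures*

Let $\mathcal X=[0,1]^k$ with $k\ge2$, let $\mathbb S=\{a\in\mathbb R^k:a\ge0,\ \sum a_i=1\}$, and put $\bar x=k^{-1}\sum x_i$. The class $\mathcal R$ of plcmr functions consists of the finite sums

$$\mu(x)=c+\sum_{j=1}^Jg_j(a_j'x),\qquad c\in\mathbb R,\quad a_j\in\mathbb S,$$

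with each $g_j$ continuous and nondecreasing on $[0,1]$. Write $\overline{\mathcal R}$ for its closure in the supremum norm. Write $\mathcal R_N$ for the subclass in which every $g_j$ is a polynomial of degree at most $N$. These classes are convex cones, and Bernstein approximation shows that $\bigcup_N\mathcal R_N$ is dense in $\mathcal R$.

The model for the response is

$$f_x(y)=\sum_h\pi_h\,\phi(y,\mu_h(x),\sigma_h^2),\qquad \mu_h\in\mathcal R,\tag{2.1}$$

where $\phi$ is the normal density and the $\pi_h$ are probability weights. Section 2.4 shows that a Gaussian regression with polynomial mean $m$ can be approximated by (2.1) exactly when $m\in\overline{\mathcal R}$. We therefore study $\overline{\mathcal R}$ first.

### 2.2 *Polynomial surfaces*

Let $P_n$ be the Legendre polynomial of degree $n$ on $[0,1]$, with $P_n(1)=1$. A *test polynomial* is a finite sum

$$K(a,t)=\sum_{n\ge0}B_n(a)P_n(t),$$

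where $B_n$ is a homogeneous polynomial of degree $n+1$ in $a$. It defines a linear functional on polynomials $u$ that involves only derivatives along the diagonal of the cube:

$$\Lambda_K(u)=\sum_n\frac1{n!}\int_0^1\{t(1-t)\}^n\,\{B_n(\nabla)u\}(t\mathbf 1)\,dt.$$

For $a\in\mathbb S$ we have $a'(t\mathbf 1)=t$. Rodrigues' formula and integration by parts therefore give

$$\Lambda_K\{g(a'x)\}=\int_0^1K(a,t)g'(t)\,dt.\tag{2.2}$$

For $\eta>0$, let $D_\eta=\{x\in(0,1)^k:\max_ix_i-\min_ix_i<\eta\}$ be a tube around the diagonal.

**THEOREM 2.1 (Polynomial surfaces)** For a polynomial $m$ of degree $d\ge1$, the following are equivalent.

(i) $m\in\overline{\mathcal R}$.

(ii) For some $\eta>0$, members of $\mathcal R$ approximate $m$ uniformly on each compact subset of $D_\eta$.

(iii) $\Lambda_K(m)\ge0$ for every test polynomial $K$ that is nonnegative on $\mathbb S\times[0,1]$.

(iv) There is a constant $C=C(m)\ge 0$ such that $m+CN^{-2}\bar x\in\mathcal R_N$ for all $N\ge d$.

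*Proof.* See Section A. □

Part (iv) replaces approximation by arbitrary profiles with an exact polynomial identity. By part (ii), a polynomial that cannot be approximated on the cube cannot be approximated on any tube around the diagonal either.

### 2.3 *Quadratic and cubic surfaces*

Let $m(x)=c+\beta'x+\frac12x'Hx$ with $H$ symmetric. Define symmetric matrices $M_+$ and $M_-$ by their off-diagonal entries and their row sums:

$$(M_\pm)_{ij}=\max(\pm H_{ij},0)\quad(i\ne j),\qquad M_+\mathbf 1=\nabla m(\mathbf 1),\qquad M_-\mathbf 1=\nabla m(\mathbf 0).$$

Thus $M_+$ collects the synergistic pairs and $M_-$ the antagonistic pairs. A matrix is *completely positive* if it is a finite sum of matrices $bb'$ with $b\ge0$.

**THEOREM 2.2 (Quadratic surfaces)**

(i) $m$ is nondecreasing on $\mathcal X$ if and only if $M_+$ and $M_-$ have nonnegative entries.

(ii) $m\in\overline{\mathcal R}$ if and only if $M_+$ and $M_-$ are completely positive. In that case $m\in\mathcal R_2$.

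*Proof.* See Section B. □

For quadratics, then, neither general profiles nor limits add anything, and (iv) holds with $C=0$. This fails already in degree three.

**THEOREM 2.3 (Sharpness)** Let $k=2$, $\ell=(3x_1+x_2)/4$ and

$$m(x)=144\ell^3-36\ell^2+228\ell-49x_1^3-147x_1.\tag{2.3}$$

Then $m\in\overline{\mathcal R}$ but $m\notin\mathcal R$. If $\epsilon\ge0$ and $m+\epsilon\bar x\in\mathcal R_N$, then $\epsilon\ge2N^{-2}$.

*Proof.* See Section C. □

### 2.4 *Posterior consistency*

Let $(x_i,y_i)$ be independent and identically distributed, with $x_i\sim Q$. Consistency refers to the weak topology on joint laws with this marginal.

Call a prior on (2.1) *rich* if, for all $\mu\in\mathcal R$, $\sigma>0$ and $\delta>0$, it gives positive probability to some component having $\pi_h>1-\delta$, $\|\mu_h-\mu\|_\infty<\delta$ and $|\sigma_h-\sigma|<\delta$. A Dirichlet process, or its usual truncation, is rich when the base measure has full support on $\mathcal R\times(0,\infty)$.

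**COROLLARY 2.4 (Consistency)** Suppose that the support of $Q$ contains some $D_\eta$. Suppose also that the true conditional law $F_x$ is weakly continuous in $x$ and has a polynomial mean $m(x)$.

(i) If $m\notin\overline{\mathcal R}$, some weak neighborhood of the truth contains no member of (2.1). It has posterior probability zero under every prior on (2.1), at every sample size.

(ii) If $m\in\overline{\mathcal R}$, $F_x=N(m(x),\sigma^2)$ with $\sigma>0$, and the prior is rich, the posterior is weakly consistent.

*Proof.* See Section D. □

The implementation of Bornkamp *and others* (2010) bounds the steepness of the ridge profiles. Part (i) applies to that prior, but we do not claim that it is rich.

## 3. APPLICATION TO MODELS FOR JOINT EXPOSURE

Consider the usual model for synergy,

$$m(x)=c+\sum_i\beta_ix_i+\sum_{i<j}\gamma_{ij}x_ix_j,\qquad\beta_i,\gamma_{ij}\ge0,\tag{3.1}$$

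which is always monotone. Here $M_-=\operatorname{diag}(\beta)$, while $M_+$ has diagonal entries $\beta_i$ and off-diagonal entries $\gamma_{ij}$. Hence *(3.1) belongs to $\overline{\mathcal R}$ exactly when the matrix of main effects and interactions is completely positive.*

For $k\le4$, a nonnegative symmetric matrix is completely positive if and only if it is positive semidefinite (Maxfield and Minc, 1962), so the condition is an eigenvalue check. For general $k$, every nonnegative symmetric matrix arises from (3.1). Deciding complete positivity of a rational matrix is NP-hard (Dickinson and Gijben, 2014). It is therefore NP-hard to decide whether a Gaussian regression with mean (3.1) and rational coefficients can be approximated by (2.1).

Table 1. *Exact conditions for membership in $\overline{\mathcal R}$. All parameters are nonnegative and $p_1,p_2\le1$, so every surface is monotone*

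| Model | Mean surface | Condition |
|---|---|---|
| Two exposures | $\beta_1x_1+\beta_2x_2+\gamma x_1x_2$ | $\gamma^2\le\beta_1\beta_2$ |
| Multiplicative effects | $(1+r_1x_1)(1+r_2x_2)$ | $r_1r_2\le1$ |
| Independent action | $1-(1-p_1x_1)(1-p_2x_2)$ | $p_1+p_2\le1$ |
| All pairs interact | $\beta\sum x_i+\gamma\sum_{i<j}x_ix_j$ | $\gamma\le\beta$ |
| One effect modifier | $\beta\sum x_i+\gamma x_1\sum_{j>1}x_j$ | $\gamma\le\beta/\sqrt{k-1}$ |
| Cycle of five exposures | $\beta\sum x_i+\gamma\sum x_ix_{i+1}$, with $x_6=x_1$ | $\gamma\le\beta/2$ |

The first three rows of Table 1 are $2\times2$ determinant conditions, applied to $M_-$ in the third row. In the next two rows, positive semidefiniteness gives necessity. With $s=\sqrt{k-1}$ and unit vectors $e_j$, sufficiency follows from the respective factorizations

$$(\beta-\gamma)I+\gamma\mathbf 1\mathbf 1',\qquad(\beta-\gamma s)I+\frac\gamma s\sum_{j>1}(e_1+se_j)(e_1+se_j)'.$$

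For the cycle, $M_+=(\beta-2\gamma)I+\gamma\sum(e_i+e_{i+1})(e_i+e_{i+1})'$. Conversely, the Horn matrix, with $-1$ on the edges of the cycle and $1$ elsewhere, has a nonnegative quadratic form on $\mathbb S$ (Hall and Newman, 1963). Its inner product with $M_+$ is $5\beta-10\gamma$.

The restrictions bind at moderate effect sizes. If two exposures act multiplicatively, and each alone more than doubles the mean over its range, the posterior is inconsistent for any design as in Corollary 2.4. The same holds if an exposure has no effect alone but enhances another, however slightly.

## 4. CONCLUSIONS

We have characterized the polynomial means that ridge mixtures can learn. For quadratic surfaces, stochastic ordering of a location model requires nonnegativity of two matrices, while the ridge prior requires their complete positivity. The prior thus places a definite ceiling on synergy, which additional mixture components cannot raise. Where stronger synergy is plausible, a prior on general monotone functions, such as that of Saarela and Arjas (2011), avoids the restriction to $\overline{\mathcal R}$.

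Beyond degree two, our criterion consists of infinitely many inequalities, and we have no closed form. We have not determined the size of the asymptotic bias outside $\overline{\mathcal R}$. When the shape of the response distribution varies with $x$, we have shown only that the condition on the mean is necessary.

## SUPPLEMENTARY MATERIAL

### A. *Proof of Theorem 2.1*

The implications (iv) ⇒ (i) ⇒ (ii) are immediate.

**(ii) ⇒ (iii).** Take a smooth probability density $\rho$ with compact support $\Omega\subset(0,1)^k$. For $0<\delta<\min(\eta,1)$, put

$$S_\delta u(x)=\int u\{(1-\delta)x+\delta w\}\rho(w)\,dw=\delta^{-k}\int u(z)\,\rho\!\left(\frac{z-(1-\delta)x}{\delta}\right)dz.$$

The first expression shows that $S_\delta$ maps $\mathcal R_N$ into itself. The second shows that

$$|\Lambda_K(S_\delta u)|\le C_{K,\delta}\sup_\Gamma|u|,\qquad\Gamma=\{(1-\delta)t\mathbf 1+\delta w:t\in[0,1],\ w\in\Omega\}.$$

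The set $\Gamma$ is a compact subset of $D_\eta$, so some $\mu_r\in\bigcup_N\mathcal R_N$ converge to $m$ uniformly on $\Gamma$. By (2.2), $\Lambda_K(S_\delta\mu_r)\ge0$, and hence $\Lambda_K(S_\delta m)\ge0$. As $\delta\to0$, the coefficients of $S_\delta m$ converge to those of $m$. This proves (iii).

**(iii) ⇒ (iv).** We adapt the polynomial kernel method of Reznick (1995) and Fang and Fawzi (2021). The main point is that the kernel can be applied to the profiles, although a polynomial has many ridge representations.

*Step 1: an interior point.* Let $V_N$ be the space of polynomials in $x$ of degree at most $N$. The powers $(a'x)^n$, $a\in\mathbb S$, span the forms of degree $n$. Indeed, a functional annihilating them gives a form in $a$ that vanishes on $\mathbb S$, and so vanishes identically.

For any polynomial $g$, the function $g(t)+bt$ is nondecreasing on $[0,1]$ when $b$ is large. Also $k\bar x-a'x\in\mathcal R_1$. Hence for every $u\in V_N$ there is a $C$ with $C\bar x\pm u\in\mathcal R_N$. It follows that $\bar x$ is an interior point of $\mathcal R_N$ in $V_N$.

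Put $I_n(s)=\int_0^sP_n$. We can write $m=c+\sum_{n=0}^{d-1}m_n$, where $m_n$ is a linear combination of functions $I_n(a'x)$ with $a\in\mathbb S$. Fix $C_n\ge0$ such that $C_n\bar x\pm m_n\in\mathcal R_d$.

*Step 2: a positive kernel.* We use three facts about Legendre polynomials (Szegő, 1975).

- On $[0,1]$, $|P_n|\le1$ and $|P_n'|\le n(n+1)$.
- The largest zero $\xi$ of $P_r$ satisfies $1-\xi\le10/(2r+1)^2$, by Bruns' inequality.
- By the product formula, for all $s,t\in[0,1]$ there is a probability measure $\kappa_{s,t}$ on $[0,1]$ with $P_n(s)P_n(t)=\int P_n\,d\kappa_{s,t}$ for every $n$.

Let $N\ge d$ and $r=\lceil N/2\rceil$. Let $w$ be the probability density on $[0,1]$ proportional to $\{P_r(t)/(t-\xi)\}^2$. Its degree is less than $N$. Orthogonality gives $\int(t-\xi)w=0$, so $\int(1-t)w\le10/N^2$. The numbers $\lambda_n=\int wP_n$ therefore satisfy

$$0\le1-\lambda_n\le10\,n(n+1)/N^2.\tag{A.1}$$

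Since $w=\sum_{n<N}(2n+1)\lambda_nP_n$, we also have

$$W(s,t):=\sum_{n<N}(2n+1)\lambda_nP_n(s)P_n(t)=\int w\,d\kappa_{s,t}\ge0.$$

*Step 3: duality.* Let $\Lambda$ be any linear functional on $V_N$ that is nonnegative on $\mathcal R_N$. It annihilates constants. Letting $\Lambda$ act in the variable $x$, define

$$K(a,t)=\Lambda\left\{\int_0^{a'x}W(s,t)\,ds\right\}=\sum_{n<N}(2n+1)\lambda_n\,\Lambda\{I_n(a'x)\}\,P_n(t).$$

For $(a,t)\in\mathbb S\times[0,1]$, the function in the first pair of braces lies in $\mathcal R_N$, so $K(a,t)\ge0$. The coefficient of $P_n$ is a polynomial in $a$ of degree at most $n+1$. As $\sum a_i=1$, it agrees on $\mathbb S$ with a form of degree $n+1$. Thus $K$ agrees on $\mathbb S\times[0,1]$ with a test polynomial, which we also call $K$.

By (2.2) and orthogonality, $\Lambda_K\{I_n(a'x)\}=\lambda_n\Lambda\{I_n(a'x)\}$ for $n<N$. Now (iii), (A.1) and $|\Lambda(m_n)|\le C_n\Lambda(\bar x)$ give

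$$0\le\Lambda_K(m)=\Lambda(m)-\sum_{n<d}(1-\lambda_n)\Lambda(m_n)\le\Lambda(m+C'N^{-2}\bar x),$$

where $C'=10\sum_{n<d}n(n+1)C_n$ does not depend on $N$ or $\Lambda$. By the separation theorem, $m+C'N^{-2}\bar x$ lies in the closure of $\mathcal R_N$ in $V_N$. Adding the interior point $N^{-2}\bar x$ gives (iv) with $C=C'+1$. □

### B. *Proof of Theorem 2.2*

The matrices $M_+-M_-$ and $H$ have the same off-diagonal entries and the same row sums, so they are equal. Together with $M_-\mathbf 1=\beta$, this gives

$$m(x)=\text{const}+\tfrac12x'M_+x-\tfrac12(\mathbf 1-x)'M_-(\mathbf 1-x).\tag{B.1}$$

The minimum of $\partial_im$ over the cube is

$$\beta_i+\min(H_{ii},0)-\sum_{j\ne i}(M_-)_{ij}=\min\{(M_-)_{ii},(M_+)_{ii}\}.$$

This proves (i). If both matrices are completely positive, (B.1) expresses $m$, up to a constant, as a nonnegative combination of functions $(a'x)^2$ and $-(1-a'x)^2$ with $a\in\mathbb S$. Hence $m\in\mathcal R_2$.

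Conversely, let $m\in\overline{\mathcal R}$. A symmetric matrix $A$ is *copositive* if $a'Aa\ge0$ on $\mathbb S$. A symmetric matrix $M$ is completely positive if and only if $\langle A,M\rangle=\operatorname{tr}(AM)\ge0$ for every copositive $A$ (Hall and Newman, 1963).

Fix a copositive $A$. We modify it by a variant of the truncation of Hoffman and Pereira (1973). Keep its diagonal, and for $i\ne j$ put

$$\tilde A_{ij}=\begin{cases}\min\{A_{ij},(A_{ii}+A_{jj})/2\},&H_{ij}>0,\\(A_{ii}+A_{jj})/2,&H_{ij}\le0.\end{cases}$$

Then $\tilde A$ is copositive. To see this, change one symmetric pair of entries at a time. Once the $(i,j)$ entry equals $(A_{ii}+A_{jj})/2$, the quadratic form is affine along $e_i-e_j$. Its minimum over $\mathbb S$ is then attained at a point with $a_ia_j=0$, where the change has no effect.

Put $\tau_{ij}=A_{ii}+A_{jj}-2\tilde A_{ij}$. These numbers are nonnegative, and they vanish when $H_{ij}\le0$. For every symmetric $M$,

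$$\sum_iA_{ii}(M\mathbf 1)_i-\langle\tilde A,M\rangle=\sum_{i<j}\tau_{ij}M_{ij}.\tag{B.2}$$

Define a functional on polynomials by

$$\Lambda(u)=\sum_iA_{ii}\,\partial_iu(\mathbf 0)+\int_0^1\langle\tilde A,\nabla^2u(t\mathbf 1)\rangle\,dt.$$

For $a\in\mathbb S$, identity (B.2) with $M=aa'$ gives

$$\Lambda\{g(a'x)\}=(a'\tilde Aa)\,g'(1)+\Big(\sum_{i<j}\tau_{ij}a_ia_j\Big)g'(0).$$

Thus $\Lambda\ge0$ on every $\mathcal R_N$. Applying $\Lambda$ in Theorem 2.1(iv) and letting $N\to\infty$ gives $\Lambda(m)\ge0$.

For $M=M_-$, the right-hand side of (B.2) vanishes. Therefore

$$0\le\Lambda(m)=\langle\tilde A,M_-\rangle+\langle\tilde A,H\rangle=\langle\tilde A,M_+\rangle\le\langle A,M_+\rangle.$$

The last inequality holds because $\tilde A_{ij}\le A_{ij}$ whenever $H_{ij}>0$. Hence $M_+$ is completely positive. The map $m(x)\mapsto-m(\mathbf 1-x)$ preserves $\overline{\mathcal R}$ and exchanges $M_+$ and $M_-$, so $M_-$ is completely positive too. □

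### C. *Proof of Theorem 2.3*

Write $m=G_1(\ell)+G_2(x_1)$, where

$$G_1'(t)=432t^2-72t+228,\qquad G_2'(t)=-147(t^2+1).$$

*Step 1: membership in the closure.* Put

$$U(x)=294\log\frac{2-x_1}{3/2-\ell}.$$

Then $m-U=g_1(\ell)+g_2(x_1)$, with

$$g_1'(t)=G_1'(t)-\frac{294}{3/2-t}=\frac{48(3t-1)^2(1-t)}{3/2-t},\qquad g_2'(t)=G_2'(t)+\frac{294}{2-t}=\frac{147\,t(1-t)^2}{2-t}.$$

Both derivatives are nonnegative on $[0,1]$, so $m-U\in\mathcal R$.

Let $s(x)=2x_2/(2-x_1+x_2)$, which lies in $[0,1]$. Then $U=294\log\{(2-s)/(3/2-s)\}$. Moreover, $s(x)>r$ if and only if $a_r'x>r$, where $a_r=(r/2,1-r/2)'\in\mathbb S$. Hence

$$U(x)=U(\mathbf 0)+294\int_0^1\left(\frac1{3/2-r}-\frac1{2-r}\right)1\{a_r'x>r\}\,dr,$$

and the weight is positive. Replace the indicator by $\min\{1,n(a_r'x-r)_+\}$. The resulting functions are uniform limits of Riemann sums in $\mathcal R$. They increase to $U$, and the convergence is uniform by Dini's theorem. Thus $m\in\overline{\mathcal R}$.

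*Step 2: a functional that vanishes at $m$.* In the rest of this section we write directions as $(a,1-a)$ with $a\in[0,1]$. For a univariate polynomial $v$, set

$$E(a,v)=\tfrac23a(a-\tfrac34)^2v(0)+(1-a)(a-\tfrac16)^2v(\tfrac13)+\tfrac13a(a-\tfrac12)^2v(1).$$

For each $n\ge1$, $E(a,t^{n-1})$ has degree at most $n$ in $a$. Indeed, $E(a,1)=(2+7a)/72$, the cubic terms cancel in $E(a,t)$, and the cases $n\ge3$ are clear.

The polynomials $a^i(1-a)^{n-i}$, $0\le i\le n$, form a basis of the polynomials of degree at most $n$. Matching coefficients in each degree therefore defines a linear functional $\Lambda$ on bivariate polynomials such that

$$\Lambda[g\{ax_1+(1-a)x_2\}]=E(a,g')$$

for all $a$ and all polynomials $g$. Substitution gives

$$\Lambda(\bar x)=\tfrac{11}{144},\qquad\Lambda(m)=E(\tfrac34,G_1')+E(1,G_2')=\big(\tfrac{343}{16}+\tfrac{147}{16}\big)-\big(\tfrac{49}8+\tfrac{49}2\big)=0.$$

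*Step 3: the lower bound.* Suppose that

$$m+\epsilon\bar x=c+\sum_jg_j\{a_jx_1+(1-a_j)x_2\},$$

where the $v_j=g_j'$ are polynomials of degree less than $N$, nonnegative on $[0,1]$. Necessarily $N\ge3$. We apply three operations to this identity: the functional $\Lambda$, the operator $\partial_2(5\partial_1-\partial_2)/6$ at $(1/3,1/3)$, and the operator $\partial_1+\partial_2$ at $(t,t)$. They give, respectively,

$$\sum_j(1-a_j)(a_j-\tfrac16)^2v_j(\tfrac13)\le\tfrac{11}{144}\epsilon,\tag{C.1}$$

$$\sum_j(1-a_j)(a_j-\tfrac16)v_j'(\tfrac13)=\tfrac{63}2,\tag{C.2}$$

$$\sum_jv_j(t)=285t^2-72t+81+\epsilon\le294+\epsilon\qquad(0\le t\le1).\tag{C.3}$$

We play these against each other using a derivative inequality, in the spirit of Stengle (1996). By the Fejér–Riesz theorem, $v_j\{(1-\cos\theta)/2\}=|p_j(e^{i\theta})|^2$ for complex polynomials $p_j$ of degree less than $N$. Bernstein's inequality states that $\max_{|z|=1}|p'|\le N\max_{|z|=1}|p|$ when $\deg p\le N$. Apply it to $\sum b_jp_j$ for every complex unit vector $b$. By (C.3), this yields

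$$\sum_j|p_j'(z)|^2\le N^2(294+\epsilon)\qquad(|z|=1).$$

Choose $\theta\in(0,\pi)$ with $t=(1-\cos\theta)/2=1/3$. There $dt/d\theta=\sqrt2/3$, and so

$$|v_j'(\tfrac13)|\le3\sqrt2\;v_j(\tfrac13)^{1/2}\,|p_j'(e^{i\theta})|.$$

Insert this in (C.2), and use the Cauchy–Schwarz inequality, $(1-a_j)^2\le1-a_j$ and (C.1). We obtain

$$(63/2)^2\le\tfrac{11}8\,\epsilon\,(294+\epsilon)N^2.$$

If $\epsilon\le1$, then $\epsilon N^2\ge7938/3245>2$. If $\epsilon>1$, then $\epsilon N^2>2$ because $N\ge3$.

*Step 4: no finite representation.* Suppose that $m\in\mathcal R$, and merge terms so that the $J$ directions are distinct. We use a standard argument for ridge sums (see Pinkus, 2015). Fix $j$. In the sense of distributions on the open square, differentiate once orthogonally to each of the other directions, and four times along $(1,1)$. This annihilates $m$ and all the other terms, and leaves $g_j^{(J+3)}=0$ on $(0,1)$. Thus every $g_j$ is a polynomial and $m\in\mathcal R_N$ for some $N$. This contradicts Step 3 with $\epsilon=0$. □

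### D. *Proof of Corollary 2.4*

(i) The weak topology is metrizable. If the claim fails, the joint laws of some models $F_x^{(r)}$ of the form (2.1) converge to the truth.

Let $\psi$ be bounded, continuous and nondecreasing, and put $u_r(x)=\int\psi\,dF_x^{(r)}$ and $u(x)=\int\psi\,dF_x$. Each $u_r$ is nondecreasing, $u$ is continuous, and $\int\chi u_r\,dQ\to\int\chi u\,dQ$ for every continuous $\chi$.

Fix $x\in D_\eta$. Take $\chi\ge0$ with $\int\chi\,dQ=1$, supported near $x$ on points that exceed $x$ in every coordinate. Then $\limsup u_r(x)\le\int\chi u\,dQ$, and this bound can be made arbitrarily close to $u(x)$. Points below $x$ give the reverse inequality. Hence $F_x^{(r)}\to F_x$ weakly for every $x\in D_\eta$.

Let $T\subset D_\eta$ be finite, and let $\mathcal C_T\subset\mathbb R^T$ be the closure of the restrictions to $T$ of members of $\mathcal R$. In the $r$th model, draw a component $h$ and an independent $Z\sim N(0,1)$. The vector $\{\mu_h(x)+\sigma_hZ\}_{x\in T}$ lies in $\mathcal C_T$ and has marginals $F_x^{(r)}$. These vectors are tight. A subsequential limit lies almost surely in the closed convex cone $\mathcal C_T$ and has marginals $F_x$. Its mean, the restriction of $m$ to $T$, therefore belongs to $\mathcal C_T$.

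Given a compact $\Gamma\subset D_\eta$ and $\delta>0$, choose a finite $T\subset D_\eta$ such that each point of $\Gamma$ lies between two points of $T$ within distance $\delta$ of it. Members of $\mathcal R$ are monotone and $m$ is uniformly continuous. Approximation on such sets $T$ thus gives uniform approximation on $\Gamma$. By Theorem 2.1, $m\in\overline{\mathcal R}$, a contradiction.

(ii) Since $f_x(y)\ge\pi_h\phi(y,\mu_h(x),\sigma_h^2)$, the Kullback–Leibler divergence from the truth is at most

$$-\log\pi_h+\log\frac{\sigma_h}\sigma+\frac{\sigma^2+\|\mu_h-m\|_\infty^2}{2\sigma_h^2}-\frac12.$$

As $m\in\overline{\mathcal R}$ and the prior is rich, every Kullback–Leibler neighborhood of the truth has positive prior probability. By the theorem of Schwartz (1965), this implies weak consistency. □
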